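# How the derivative of a normal cone mapping depends on the normal

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J53, 49J52, 90C31, 52A20.

*Key words and phrases.* Generalized equation, prox-regular set, graphical derivative, metric projection, isolated calmness.

**Abstract**

We fix a point of a prox-regular set in $\mathbb R^m$ and study the graphical derivative of the normal cone mapping as a function of the normal vector. No constraint representation is assumed. On the relative interior of each face of the normal cone, the graph of this derivative is locally Hölder continuous with the optimal exponent $1/2$, and the normals of proto-differentiability form a relatively closed set. For pointed polyhedral normal cones, we determine exactly which sets of normals arise in this way and, for convex sets, exactly which families of proto-derivatives arise. We deduce that, near the set, the projection is differentiable on the whole relative interior of almost every fibre. We also show that, under ample perturbations, isolated calmness of a generalized equation improves automatically to an estimate that ignores perturbations parallel to the face.

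## 1 Introduction

Henrion, Kruger and Outrata [8] studied the solution map $S[\mathbb R^n\rightrightarrows\mathbb R^m]$ of the *generalized equation* (GE)

$$0\in F(x,y)+\widehat N_\Gamma(y), \tag{1}$$

where $F$ is continuously differentiable and $\Gamma$ is given by $C^2$ inequalities $q_i(y)\le0$. Under the Mangasarian–Fromovitz and constant rank conditions (MFCQ and CRCQ), they proved that

$$D\widehat N_\Gamma(\bar y,v)(a)=Ha+N_{K(\bar y,v)}(a). \tag{2}$$

Here $K(\bar y,v)$ is the critical cone, and $H=\sum_i\lambda_i\nabla^2q_i(\bar y)$ for any multiplier $\lambda$ associated with $v$. Their proof treats short normals by means of the projection. It then reaches all other normals by moving $v$ along its ray [8, Lemma 5].

This last step uses no property of $\Gamma$. Formula (2), however, also relates normals on different rays. While $v$ stays in the relative interior of one face of $\widehat N_\Gamma(\bar y)$, the critical cone is constant, and locally $H$ can be chosen linear in $v$. We therefore ask: *what can be carried from one normal to a nonparallel one when $\Gamma$ is merely prox-regular?* Our answer has three parts.

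* On the relative interior of each face, the graphical derivative is locally $1/2$-Hölder in $v$, and proto-differentiability passes to limits (Theorem 5). The exponent is optimal, and the limiting coderivative can be discontinuous (Example 1).
* For pointed polyhedral normal cones, which are those occurring under MFCQ, there are exact converses. We characterize the possible sets of normals of proto-differentiability (Theorem 6) and, for convex sets, the possible families of proto-derivatives (Theorem 7).
* At almost every point of each stratum of $\Gamma$, formula (2) holds, with $H$ linear in $v$, for *all* normals in the relative interior of the normal cone (Theorem 8).

Since [8], the graphical derivative has been computed under relaxed constant rank [5], under metric subregularity [4, 7], for conic systems [6], and for parabolically regular sets [13]. These results need a representation of $\Gamma$ or a second-order regularity assumption. Without one, even the projection onto a convex set may lack directional derivatives [1, 10, 18]. In that generality, the only relation between nonparallel normals known to us is the concavity of the second subderivative in $v$ [16, Proposition 13.5]. Theorem 7 is a converse to it. In geometric measure theory, twice differentiability of the distance function is known to propagate along normal rays [9], and curvatures have been identified for almost all pairs of a point and a normal [17]. For prox-regular sets, Theorem 8 replaces "almost all normals" by "all relatively interior normals".

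Section 2 gathers definitions and the results we quote. The main theorems are proved in Section 3. Section 4 applies them to isolated calmness and to optimality conditions.

We write $\mathbb B$ for the closed unit ball, $\operatorname{Gr}$ for a graph, $\operatorname{ri}$ for the relative interior, $C^0$ for the negative polar of a cone $C$, and $\mathcal H^d$ for the $d$-dimensional Hausdorff measure.

## 2 Preliminaries

The *contingent cone* and the *regular normal cone* to a closed set $A$ at $z\in A$ are

$$T_A(z):=\operatorname*{Lim\,sup}_{t\downarrow0}\frac{A-z}{t},\qquad \widehat N_A(z):=(T_A(z))^0 .$$

Throughout, $\Gamma\subset\mathbb R^m$ is closed and *prox-regular* in the following sense: for some $r\ge0$,

$$\langle v,y'-y\rangle\le\frac r2\|v\|\,\|y'-y\|^2\quad\text{for all } y,y'\in\Gamma,\ v\in\widehat N_\Gamma(y). \tag{3}$$

Convex sets satisfy (3) with $r=0$. A set that is prox-regular only at $\bar y$, as in [8], satisfies (3) after intersection with a small closed ball around $\bar y$; see [14, 15]. By (3), $\widehat N_\Gamma$ has closed graph, and we denote it by $N_\Gamma$. Put

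$$K(y,v):=T_\Gamma(y)\cap\{v\}^\perp,\qquad \mathcal T(y,v):=T_{\operatorname{Gr}N_\Gamma}(y,v).$$

The cone $\mathcal T(y,v)$ is the graph of the *graphical derivative* $DN_\Gamma(y,v)$. The mapping $N_\Gamma$ is *proto-differentiable* at $(y,v)$ if the outer limit defining $\mathcal T(y,v)$ is a full limit. Let $Z_\Gamma(y)$ be the set of $v\in N_\Gamma(y)$ for which this holds. Let $Z^{\rm lin}_\Gamma(y)$ consist of those $v\in Z_\Gamma(y)$ for which $\mathcal T(y,v)$ is a subspace.

An *open face* of a closed convex cone is the relative interior of a nonempty face. The open faces partition the cone, and each open face $\Phi$ is open in $\operatorname{span}\Phi$.

Let $P$ be the projection onto $\Gamma$. If $(y,v),(y',v')\in\operatorname{Gr}N_\Gamma$ and $r\|v\|,r\|v'\|\le\frac12$, then two applications of (3) give

$$\langle (y'+v')-(y+v),\,y'-y\rangle\ge\tfrac12\|y'-y\|^2. \tag{4}$$

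Hence $P$ is single-valued and $2$-Lipschitz on $\{p\mid r\operatorname{dist}(p,\Gamma)\le\frac12\}$, and $P(y+v)=y$ for such pairs $(y,v)$.

**Proposition 1.** *Let $v\in N_\Gamma(y)$.*

(i) *For $\nu>0$, the map $(a,b)\mapsto(a,\nu b)$ carries $\mathcal T(y,v)$ onto $\mathcal T(y,\nu v)$. The sets $Z_\Gamma(y)$ and $Z_\Gamma^{\rm lin}(y)$ are invariant under multiplication by $\nu$.*

(ii) *Let $r\|v\|<\frac12$. Then $(a,b)\in\mathcal T(y,v)$ if and only if $a$ is a cluster point of $[P(y+v+t(a+b))-y]/t$ as $t\downarrow0$. Further, $v\in Z_\Gamma(y)$ if and only if $P$ is directionally differentiable at $y+v$, and $v\in Z^{\rm lin}_\Gamma(y)$ if and only if $P$ is differentiable there.*

*Proof.* Part (i) is the argument of [8, Lemma 5]: the linear isomorphism $(y,v)\mapsto(y,\nu v)$ preserves $\operatorname{Gr}N_\Gamma$. For (ii), the linear isomorphism $(y,v)\mapsto(y+v,y)$ locally carries $\operatorname{Gr}N_\Gamma$ onto the graph of the Lipschitz map $P$. □

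With $\delta_\Gamma$ the indicator function and $\bar y\in\Gamma$ fixed, define

$$\varphi_t^v(w):=\delta_\Gamma(\bar y+tw)-\langle v,w\rangle/t .$$

**Theorem 2** ([16, Theorem 13.40]). *Let $\Gamma$ be convex and $v\in N_\Gamma(\bar y)$. Then $v\in Z_\Gamma(\bar y)$ if and only if $\varphi^v_t$ epi-converges as $t\downarrow0$. If $h_v$ is the epi-limit, then $DN_\Gamma(\bar y,v)=\partial h_v$.*

The *strata* of $\Gamma$ are the Borel sets $\Gamma_d:=\{y\in\Gamma\mid\dim N_\Gamma(y)=m-d\}$.

**Theorem 3** ([12]). *For $0<d<m$, the set $\Gamma_d$ is covered, up to an $\mathcal H^d$-null set, by countably many $d$-dimensional $C^2$ submanifolds.*

## 3 Main results

The replacement for scaling along a ray is the following estimate. Its point is that the right-hand side is proportional to $\|u\|$, so it survives the passage to difference quotients.

**Lemma 4.** *Let $\Phi$ be an open face of $N_\Gamma(\bar y)$ and $v,v'\in\Phi$. Suppose that the closed balls of radius $\rho>0$ in $\operatorname{span}\Phi$ around $v$ and $v'$ lie in $N_\Gamma(\bar y)$. If $r\|v\|,r\|v'\|,r\|u\|\le\frac14$, then*

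$$\|P(\bar y+v'+u)-P(\bar y+v+u)\|\le2\sqrt{\rho^{-1}+2r}\;\|v'-v\|^{1/2}\,\|u\|. \tag{5}$$

*Proof.* Assume $\bar y=0$. Put $y:=P(v+u)$, $y':=P(v'+u)$, $\zeta:=v'-v$ and $\varepsilon:=\|\zeta\|/\rho$. Both vectors $\varepsilon v\pm\zeta$ belong to $N_\Gamma(0)$, so (3) yields

$$|\langle\zeta,y\rangle|\le-\varepsilon\langle v,y\rangle+\frac r2(\varepsilon\|v\|+\|\zeta\|)\|y\|^2 .$$

Since $P(v)=0$, we have $\|y\|\le2\|u\|$. From $\|v+u-y\|\le\|v+u\|$ we get

$$-2\langle v,y\rangle\le2\langle u,y\rangle-\|y\|^2\le\|u\|^2.$$

Therefore $|\langle\zeta,y\rangle|\le(\rho^{-1}+2r)\|\zeta\|\|u\|^2$. The same argument with $v'$ gives this bound for $|\langle\zeta,y'\rangle|$. Finally, $\|y'-y\|^2\le2\langle\zeta,y'-y\rangle$ by (4), and (5) follows. □

**Theorem 5.** *Let $\Gamma$ be prox-regular, $\Phi$ an open face of $N_\Gamma(\bar y)$, and $\bar v\in\Phi$.*

(i) *There is $c>0$ such that, for all $v,v'\in\Phi$ near $\bar v$,*

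$$\mathcal T(\bar y,v)\cap\mathbb B\subset\mathcal T(\bar y,v')+c\|v-v'\|^{1/2}\,\mathbb B .$$

(ii) *The base point in the definition of the contingent cone may move in $\Phi$:*

$$\mathcal T(\bar y,\bar v)=\operatorname*{Lim\,sup}_{t\downarrow0,\ \Phi\ni v\to\bar v}\frac{\operatorname{Gr}N_\Gamma-(\bar y,v)}{t}.$$

(iii) *The mapping $v\mapsto\widehat N_{\operatorname{Gr}N_\Gamma}(\bar y,v)$ is outer semicontinuous relative to $\Phi$.*

(iv) *The sets $Z_\Gamma(\bar y)\cap\Phi$ and $Z^{\rm lin}_\Gamma(\bar y)\cap\Phi$ are closed in $\Phi$.*

*Proof.* All assertions are local in $\Phi$. Rescaling the normals as in Proposition 1(i) affects only $c$, so we may assume $r\|\bar v\|<\frac14$. Put $A_t(v,u):=[P(\bar y+v+tu)-\bar y]/t$. For $v,v'\in\Phi$ near $\bar v$ and $rt\|u\|\le\frac14$, we have $\|A_t(v,u)\|\le2\|u\|$. Lemma 4 gives

$$\|A_t(v,u)-A_t(v',u)\|\le c_0\|v-v'\|^{1/2}\|u\|, \tag{6}$$

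with $c_0$ independent of $t,u,v,v'$.

(i) Let $(a,b)\in\mathcal T(\bar y,v)\cap\mathbb B$ and $u:=a+b$. Choose $t_j\downarrow0$ with $A_{t_j}(v,u)\to a$, and let $a'$ be a cluster point of $A_{t_j}(v',u)$. Then $(a',u-a')\in\mathcal T(\bar y,v')$. By (6), its distance from $(a,b)$ is at most $2c_0\|v-v'\|^{1/2}$.

(ii) Only "$\supset$" needs proof. Let $(y_j,n_j)\in\operatorname{Gr}N_\Gamma$, $\Phi\ni v_j\to\bar v$ and $t_j\downarrow0$ satisfy $(y_j-\bar y,n_j-v_j)/t_j\to(a,b)$. Then $u_j:=y_j+n_j-\bar y-v_j=O(t_j)$, and $y_j=P(\bar y+v_j+u_j)$ for large $j$. Put

$$\tilde y_j:=P(\bar y+\bar v+u_j),\qquad \tilde n_j:=\bar y+\bar v+u_j-\tilde y_j\in N_\Gamma(\tilde y_j).$$

By (5), $\tilde y_j-y_j=o(t_j)$. Hence $(\tilde y_j-\bar y,\tilde n_j-\bar v)/t_j\to(a,b)$.

(iii) By (i), the cones $\mathcal T(\bar y,v)$ are inner semicontinuous in $v\in\Phi$. Their polars are therefore outer semicontinuous.

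(iv) Let $Z_\Gamma(\bar y)\cap\Phi\ni v_j\to\bar v$, and fix $u$. By (6), $A_t(v_j,u)\to A_t(\bar v,u)$ uniformly for small $t$. Thus $\lim_{t\downarrow0}A_t(\bar v,u)$ exists and equals $\lim_jP'(\bar y+v_j;u)$. If all $P'(\bar y+v_j;\cdot)$ are linear, so is this limit. Proposition 1(ii) completes the proof. □

**Example 1.** The exponent $1/2$ is optimal even for convex semialgebraic sets. Let $\Gamma\subset\mathbb R^2\times\mathbb R^2$ be the closed convex set whose support function is the closure of

$$\sigma(u,v)=\frac12\max\Big\{\frac{\|u\|^2}{v_1},\frac{u_1^2}{v_2}\Big\},\qquad u\in\mathbb R^2,\ v_1,v_2>0 .$$

Then $N_\Gamma(0)=\{0\}\times\mathbb R^2_+$. For $v_1,v_2>0$, one has $(u,v)\in N_\Gamma(w,z)$ if and only if $(w,z)\in\partial\sigma(u,v)$. The normals $n_\varepsilon:=(0,0,1,1-\varepsilon)$, $|\varepsilon|<1$, lie in one open face.

The $u$-gradients of the two pieces of $\sigma$ are $u/v_1$ and $(u_1/v_2,0)$. The second piece is active only if $u_2^2\le u_1^2(v_1/v_2-1)$. Hence $w=u+o(\|u\|)$ on the graph as $v\to(1,1)$. Every vector $(\dot w,\dot z,\dot u,\dot v)\in\mathcal T(0,n_0)$ therefore satisfies $\dot w=\dot u$.

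Now let $\varepsilon>0$ and $\dot u:=(1-\varepsilon,\sqrt{\varepsilon(1-\varepsilon)})$. The second piece is active at $(t\dot u,1,1-\varepsilon)$, which gives $((1,0),0,\dot u,0)\in\mathcal T(0,n_\varepsilon)$. This vector has norm at most $\sqrt2$ and distance at least $\sqrt{\varepsilon/2}$ from $\mathcal T(0,n_0)$.

The limiting normal cone to the graph is not even continuous along this face. Near $(u,v)=(t,0,1,1-\varepsilon)$ with $t,\varepsilon>0$, only the second piece is active, so $w_2=0$ on the graph. Consequently, the functional $w_2$ is a limiting normal at $(0,n_0)$. For $\varepsilon<0$, however, the graph is smooth near $(0,n_\varepsilon)$. Its tangent space $\{\dot w=\dot u,\ \dot z=0\}$ does not depend on $\varepsilon$ and is not annihilated by that functional. △

We turn to the converses. Both constructions use the following fact: for a pointed closed convex cone $C$ there is a vector $e$ with

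$$\langle v,e\rangle\ge\|v\|\quad\text{for all }v\in C. \tag{7}$$

**Theorem 6.** *Let $C\ne\{0\}$ be a pointed polyhedral cone in $\mathbb R^m$ and $Z\subset C$. The following are equivalent.*

(a) *$Z=Z_\Gamma(0)$ for some prox-regular $\Gamma$ with $N_\Gamma(0)=C$.*

(b) *$Z=Z_\Gamma(0)$ for some closed convex $\Gamma$ with $N_\Gamma(0)=C$.*

(c) *$Z$ is a (not necessarily convex) cone containing $\{0\}\cup\operatorname{int}C$, and $Z\cap\Phi$ is closed in $\Phi$ for every open face $\Phi$ of $C$.*

*Proof.* Clearly (b) implies (a). Assume (a). Since $\Gamma$ is regular, $\Gamma/t$ converges to the convex cone $C^0$ [16, Corollary 6.30]. Hence $P(tu)/t$ converges to the projection of $u$ onto $C^0$, and $0\in Z$. Also, $P$ is constant near every short $v\in\operatorname{int}C$. Now (c) follows from Proposition 1 and Theorem 5(iv).

Assume (c). As in the counterexample of [18], we let the curvature oscillate on a logarithmic scale. Here the amplitude depends on the normal.

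Let $\Phi_1,\dots,\Phi_l$ be the open faces other than $\{0\}$ and $\operatorname{int}C$. The cones $K_j:=C^0\cap\Phi_j^\perp$ are nonzero. Choose unit vectors $w_j\in\operatorname{ri}K_j$. By polyhedrality, $C\cap\{w_j\}^\perp=\operatorname{cl}\Phi_j$. Choose nonnegative functions $\psi_j,\omega_j$ on $\mathbb R^m$, smooth off the origin, as follows:

* $\psi_j$ is positively homogeneous of degree one, and its zero set is the closed cone $(\operatorname{cl}\Phi_j\setminus\Phi_j)\cup(Z\cap\Phi_j)$;
* $\omega_j$ is positively homogeneous of degree two, $\omega_j(w_j)=1$, and $\omega_j$ vanishes on every $K_i$ that does not contain $w_j$.

If $j\ne i$ and $w_j\in K_i$, then $\Phi_i\subset\operatorname{cl}\Phi_j\setminus\Phi_j$. It follows that

$$\sum_j\psi_j(v)\omega_j(w)=\psi_i(v)\omega_i(w)\quad\text{for } v\in\Phi_i,\ w\in K_i. \tag{8}$$

Define $g(v,0):=0$ and, for $y\neq0$,

$$g(v,y):=(2\langle v,e\rangle-\|v\|)\|y\|^2+\varepsilon\sin(\log\|y\|)\sum_j\psi_j(v)\omega_j(y).$$

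For $\|v\|=1$, the Hessian of $g$ in $v$ annihilates $v$ and equals $(-I+O(\varepsilon))\|y\|^2$ on $\{v\}^\perp$. For $v\in C$ and $y\ne0$, the Hessian in $y$ is at least $(2-O(\varepsilon))\|v\|I$. We can therefore fix $\varepsilon>0$ so small that $g(\cdot,y)$ is concave and, for $v\in C$, $g(v,\cdot)$ is convex and nonnegative. Moreover, $\|\nabla_yg\|=O(\|v\|\|y\|)$ and, for $v\ne0$, $\|\nabla_vg\|=O(\|y\|^2)$. The set

$$\Gamma:=\{y\mid\langle u,y\rangle+g(u,y)\le0\ \text{ for all }u\in C\}$$

is closed, convex, contains $0$, and lies in $C^0$.

For $v\in C\setminus\{0\}$ and $w\in C^0$, put $y_t:=tw-\nabla_vg(v,tw)-t^{5/2}e$. Concavity and homogeneity give $g(u,tw)\le\langle u,\nabla_vg(v,tw)\rangle$, with equality for $u=v$. By (7),

$$\langle u,y_t\rangle+g(u,y_t)\le\big(-t^{5/2}+O(t^3)\big)\|u\|\quad\text{for all }u\in C .$$

Thus $y_t\in\Gamma$ for small $t$. In particular, $T_\Gamma(0)=C^0$ and $N_\Gamma(0)=C$.

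Let $v\in\Phi_i$. The lower epi-limit of $\varphi_t^v$ is $+\infty$ outside $K(0,v)=K_i$. We have $\varphi_t^v\ge t^{-2}g(v,t\,\cdot)$, and these minorants are equi-Lipschitz on bounded sets. For $w\in K_i$, the points $y_t$ satisfy

$$\varphi_t^v(y_t/t)=t^{-2}g(v,tw)+O(\sqrt t).$$

Hence $\varphi_t^v$ epi-converges if and only if $t^{-2}g(v,tw)$ converges for every $w\in K_i$. By (8), this happens exactly when $\psi_i(v)=0$, that is, when $v\in Z$. Theorem 2 now gives (b). □

Thus proto-differentiability on a dense subset of an open face implies it on the whole open face. For the faces $\Phi_i$ above, no set of rays that fails to be dense has this property.

**Theorem 7.** *Let $C\ne\{0\}$ be a pointed polyhedral cone, and let functions $h_v[\mathbb R^m\to[0,\infty]]$ be given for $v\in C\setminus\{0\}$. There is a closed convex $\Gamma$ with $N_\Gamma(0)=C$ such that, at $\bar y=0$, each $\varphi_t^v$ epi-converges to $h_v$, if and only if*

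(H1) *each $h_v$ is lower semicontinuous, convex and positively homogeneous of degree two, with $h_v(0)=0$ and $\operatorname{dom}h_v\subset C^0\cap\{v\}^\perp$;*

(H2) *$h_{\nu v}=\nu h_v$ and $h_{v+v'}\ge h_v+h_{v'}$ for all $\nu>0$ and $v,v'\in C\setminus\{0\}$.*

*In that case $Z_\Gamma(0)=C$ and $DN_\Gamma(0,v)=\partial h_v$ for all $v\in C\setminus\{0\}$.*

*Proof.* Necessity is standard [16, Proposition 13.5]. In particular, the lower epi-limits always satisfy (H2), because $\varphi_t^{v+v'}=\varphi_t^v+\varphi_t^{v'}$ and $\varphi^{\nu v}_t=\nu\varphi_t^v$. The last assertion follows from Theorem 2 and the inclusion $0\in Z_\Gamma(0)$ shown above.

For sufficiency, choose unit vectors $v_1,v_2,\ldots\in C$ such that $v_1,\dots,v_l$ generate $C$, each term recurs infinitely often, and the positive multiples of the terms contain a dense subset of every nonzero open face. Put

$$p_j(y):=\min_w\{h_{v_j}(w)+j\|y-w\|^2\}.$$

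Then $p_j\le h_{v_j}$, and $\sqrt{p_j}$ is sublinear and bounded by $\sqrt j\,\|\cdot\|$. Hence

$$|p_j(y)-p_j(y')|\le j(\|y\|+\|y'\|)\|y-y'\|. \tag{9}$$

For $J\ge l$, $v\in C\setminus\{0\}$ and $w\in C^0$, consider the linear program

$$\text{minimize }-\langle v,z\rangle\quad\text{subject to}\quad\langle v_j,z\rangle+p_j(w)\le0,\quad j\le J. \tag{10}$$

It is feasible by (7). By duality and (H2), its value is

$$\max\Big\{\sum_{j\le J}\alpha_jp_j(w)\ \Big|\ \alpha\ge0,\ \sum_{j\le J}\alpha_jv_j=v\Big\}\le h_v(w).$$

The solution set contains a minimal face of the feasible polyhedron, and such a face is defined by a subsystem of equalities. Its element of least norm is a solution with $\|z\|\le c_J\|w\|^2$, where $c_J\ge1$ is independent of $v$ and $w$.

Choose $\eta_j$ strictly decreasing to zero, with $\eta_J\le(Jc_J)^{-8}$ for $J\ge l$. Define

$$\tilde p_j(y):=\inf_w\{p_j(w)+\eta_j\|y-w\|\},\qquad \Gamma:=\{y\mid\langle v_j,y\rangle+\tilde p_j(y)\le0\ \text{ for all } j\}.$$

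Each $\tilde p_j$ is convex, satisfies $0\le\tilde p_j\le\min\{p_j,\eta_j\|\cdot\|\}$, and equals $p_j$ near zero. Thus $\Gamma$ is closed, convex, contains $0$, and lies in $C^0$.

*Upper estimate.* Fix $v\in C\setminus\{0\}$ and $w\in C^0$. For small $t$, choose $J$ with $\eta_{J+1}\le t^2<\eta_J$. Then $J\ge l$ and $Jc_J\le t^{-1/4}$. With the solution $z$ of (10) selected above, put

$$y_t:=tw+t^2z-t^{5/2}e=tw+O(c_Jt^2).$$

For $j\le J$, (7) and (9) give

$$\langle v_j,y_t\rangle+\tilde p_j(y_t)\le-t^{5/2}+O(Jc_Jt^3)\le-t^{5/2}+O(t^{11/4}).$$

The first $l$ constraints of (10) imply $z\in C^0$. So, for $j>J$,

$$\langle v_j,y_t\rangle+\tilde p_j(y_t)\le-t^{5/2}+t^2\|y_t\| .$$

Both estimates are uniform in $j$. Hence $y_t\in\Gamma$ for small $t$, and $y_t/t\to w$. This proves $N_\Gamma(0)=C$. If $h_v(w)<\infty$, then $\langle v,w\rangle=0$, and

$$\varphi_t^v(y_t/t)\le h_v(w)+\sqrt t\,\langle v,e\rangle.$$

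The upper epi-limit is therefore at most $h_v$.

*Lower estimate.* Let $h_v^-\ge0$ be the lower epi-limit of $\varphi_t^v$. The $j$th constraint gives $h^-_{v_j}\ge p_j$. Since $v_j$ recurs infinitely often and Moreau envelopes converge pointwise, $h^-_{v_j}\ge h_{v_j}$.

Now let $v\ne0$ lie in the open face $\Phi$, and let $\alpha\in(0,1)$. Choose a positive multiple $v'\in\Phi$ of some $v_j$ so close to $\alpha v$ that $v-v'\in\Phi$ and $v'-\alpha^2v\in\Phi$. Applying (H2) to both families, we obtain

$$h_v^-\ge h_{v'}^-\ge h_{v'}\ge\alpha^2h_v .$$

Letting $\alpha\uparrow1$ finishes the proof. □

The behavior constructed in the last two theorems is exceptional, in the following sense.

**Theorem 8.** *Let $\Gamma$ be prox-regular, and put $\Gamma^*:=\{y\in\Gamma\mid\operatorname{ri}N_\Gamma(y)\subset Z^{\rm lin}_\Gamma(y)\}$.*

(i) *$P(p)\in\Gamma^*$ for almost every $p$ in $U:=\{p\mid r\operatorname{dist}(p,\Gamma)<\frac14\}$. Consequently, the set $\{(y,v)\in\operatorname{Gr}N_\Gamma\mid y\notin\Gamma^*\}$ is $\mathcal H^m$-null.*

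(ii) *Let $0<d<m$. For $\mathcal H^d$-almost every $y\in\Gamma_d$, one has $y\in\Gamma^*$, and there are symmetric matrices $H(v)$, linear in $v\in\operatorname{span}N_\Gamma(y)$, such that*

$$DN_\Gamma(y,v)(a)=H(v)a+N_{K(y,v)}(a)\quad\text{for all }v\in\operatorname{ri}N_\Gamma(y),\ a\in\mathbb R^m. \tag{11}$$

*Proof.* (i) We combine Theorem 5(iv) with a volume contraction argument of the kind used in [2, 3]. By Rademacher's theorem, the points of $U$ at which $P$ is not differentiable lie in a null $G_\delta$ set $B$. The fibres

$$\mathcal F(y):=\{p\in U\mid P(p)=y\}=y+\{v\in N_\Gamma(y)\mid r\|v\|<\tfrac14\}$$

are convex.

Let $y\in\Gamma\setminus\Gamma^*$. By Proposition 1 and Theorem 5(iv), $B$ contains a nonempty relatively open part of $\mathcal F(y)$. Hence there are closed balls $Q'\subset\operatorname{int}Q$, $Q\subset U$, with rational centers and radii, such that

$$\mathcal F(y)\cap Q'\ne\emptyset,\qquad\mathcal F(y)\cap Q\subset B. \tag{12}$$

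For fixed $Q',Q$, the points satisfying (12) form the set $Y=P(Q')\setminus P(Q\setminus B)$. It is Borel because $Q\setminus B$ is $\sigma$-compact. It suffices to show that $U\cap P^{-1}(Y)$ is null.

Otherwise, this set contains a compact set $A$ of Lebesgue measure $|A|>0$. Fix $s\in(0,1)$ with $(1-s)Q'+sA\subset Q$. Let $Y_1\subset Y_2\subset\cdots$ be nonempty finite subsets of $P(A)$ with dense union. For each $y$ in this union, choose $o(y)\in\mathcal F(y)\cap Q'$. The Voronoi cells

$$V_n(y):=\{p\mid\|p-y\|=\operatorname{dist}(p,Y_n)\},\qquad y\in Y_n,$$

are convex, cover $\mathbb R^m$, overlap in null sets, and satisfy $o(y)\in V_n(y)$. Therefore

$$A_n:=\bigcup_{y\in Y_n}\big[(1-s)o(y)+s(A\cap V_n(y))\big]\subset Q$$

has measure $s^m|A|$. The points lying in infinitely many $A_n$ thus form a set of positive measure.

Let $p^*=(1-s)o(y_n)+sp_n$ be such a point, with $p_n\in A\cap V_n(y_n)$. Along a subsequence, $p_n\to p\in A$, $o(y_n)\to o\in Q'$, and $y_n\to y=P(o)\in P(A)$. By density, $y$ is nearest to $p$ in $P(A)$, so $y=P(p)$. Hence $p^*\in\mathcal F(y)\cap Q\subset B$, which contradicts $|B|=0$.

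The second assertion of (i) follows by applying the Lipschitz map $p\mapsto(P(p),p-P(p))$ and rescaling the normals.

(ii) By Theorem 3 and Lusin's theorem, almost all of $\Gamma_d$ is covered by countably many measurable sets $E\subset\Gamma_d\cap M$ with the following properties: $M$ is a $d$-dimensional $C^2$ manifold, $N_\Gamma$ is continuous relative to $E$, and every point of $E$ is a density point of $E$ in $M$. For $y\in E$, density gives $T_M(y)\subset T_\Gamma(y)$. Comparing dimensions, we get $\operatorname{span}N_\Gamma(y)=N_M(y)$.

Fix $y\in E$ and $v\in\operatorname{ri}N_\Gamma(y)$, so that $K(y,v)=T_M(y)$. By scaling, assume $r\|v\|<\frac14$. We claim that every $(y',v')\in\operatorname{Gr}N_M$ near $(y,v)$ with $y'\in E$ lies in $\operatorname{Gr}N_\Gamma$. If this failed along a sequence $(y_j,v_j)\to(y,v)$, separation would give unit vectors $\xi_j\in N_M(y_j)\cap(N_\Gamma(y_j))^0$ with $\langle\xi_j,v_j\rangle>0$. A cluster point $\xi$ would be a unit vector in $N_M(y)\cap(N_\Gamma(y))^0$ with $\langle\xi,v\rangle\ge0$. This is impossible for $v\in\operatorname{ri}N_\Gamma(y)$.

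Describe $M$ locally by $C^2$ equations $g_i=0$ with independent gradients. Write $v=\sum_i\lambda_i\nabla g_i(y)$ and put $H(v):=\sum_i\lambda_i\nabla^2g_i(y)$. The tangent space to the $m$-dimensional $C^1$ manifold $\operatorname{Gr}N_M$ at $(y,v)$ is

$$W=\{(a,b)\mid a\in T_M(y),\ b\in H(v)a+N_M(y)\}.$$

Let $(a,b)\in W$. By density, there are $y_t\in E$ and $v_t\in N_M(y_t)$ with $(y_t,v_t)=(y,v)+t(a,b)+o(t)$. By the claim, $P(y_t+v_t)=y_t$ for small $t$. Since $P$ is Lipschitz, $P'(y+v;a+b)=a$.

It follows that $(a,b)\mapsto a+b$ is injective on $W$, and hence maps $W$ onto $\mathbb R^m$. So $P$ is differentiable at $y+v$ and $\mathcal T(y,v)=W$, which is (11). □

**Remark 1.** Part (i) does not follow from part (ii), because an $\mathcal H^d$-null subset of $\Gamma_d$ may carry a part of $\operatorname{Gr}N_\Gamma$ of positive measure. The epigraph of a primitive of the Cantor function is an example.

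## 4 Applications

Let $(\bar x,\bar y)\in\operatorname{Gr}S$ and $\bar v:=-F(\bar x,\bar y)$. Let $\Phi$ be the open face of $N_\Gamma(\bar y)$ containing $\bar v$. The map $S$ has the *isolated calmness* property at $(\bar x,\bar y)$ if, for some $\kappa$, one has $\|y-\bar y\|\le\kappa\|x-\bar x\|$ for all $(x,y)\in\operatorname{Gr}S$ near $(\bar x,\bar y)$. Under ample perturbations, that is, when $\nabla_xF(\bar x,\bar y)$ is surjective, this property is equivalent to

$$0\in\nabla_yF(\bar x,\bar y)k+DN_\Gamma(\bar y,\bar v)(k)\quad\Longrightarrow\quad k=0; \tag{13}$$

see [11] and [8, (3) and (20)]. The same condition in fact yields a stronger estimate.

**Theorem 9.** *Let $\Gamma$ be prox-regular and let (13) hold. Then there is $\kappa>0$ such that*

$$\|y-\bar y\|\le\kappa\operatorname{dist}\big(F(x,\bar y),\operatorname{span}\Phi\big) \tag{14}$$

*for all $(x,y)\in\operatorname{Gr}S$ near $(\bar x,\bar y)$. In particular, $S$ has the isolated calmness property, with a common constant, at all $(x,\bar y)$ with $x$ near $\bar x$ and $-F(x,\bar y)\in\Phi$.*

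*Proof.* Suppose (14) fails. Then there are $(x_j,y_j)\to(\bar x,\bar y)$ in $\operatorname{Gr}S$ such that

$$t_j:=\|y_j-\bar y\|>j\,\|F(x_j,\bar y)+v_j\|,$$

where $v_j$ is the projection of $-F(x_j,\bar y)$ onto $\operatorname{span}\Phi$. Since $v_j\to\bar v$, we have $v_j\in\Phi$ for large $j$. Pass to a subsequence with $(y_j-\bar y)/t_j\to k$, $\|k\|=1$. Continuous differentiability of $F$ gives

$$\frac{(y_j,-F(x_j,y_j))-(\bar y,v_j)}{t_j}\to\big(k,-\nabla_yF(\bar x,\bar y)k\big).$$

By Theorem 5(ii), the limit belongs to $\mathcal T(\bar y,\bar v)$. This contradicts (13).

For the last assertion, let $-F(x,\bar y)\in\Phi$. Then $\operatorname{dist}(F(x',\bar y),\operatorname{span}\Phi)\le\|F(x',\bar y)-F(x,\bar y)\|$ for all $x'$, and $F$ is locally Lipschitz. □

**Example 2.** Take $F(x,y)=x$ and the nonconvex set from [8, Example 1],

$$\Gamma=\{y\in\mathbb R^3\mid |y_i|-\tfrac12y_i^2\le y_3,\ i=1,2\}.$$

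Let $\bar y=0$ and $\bar x=(-1,-1,2)$. The critical cone is the ray through $(1,1,1)$, and $\operatorname{span}\Phi$ is its orthogonal complement. In (2) we have $H=\operatorname{diag}(-1,-1,0)$. Any $k$ satisfying the inclusion in (13) lies on this ray and has $\langle k,Hk\rangle=0$, so $k=0$. Theorem 9 gives

$$\|y\|\le\kappa\,|x_1+x_2+x_3|$$

for all $(x,y)\in\operatorname{Gr}S$ near $(\bar x,0)$. △

**Example 3.** Isolated calmness can be lost as soon as the normal leaves $\Phi$, even if $\bar y$ remains a solution. Let $\Gamma=\mathbb R^2_+$, $F(x,y)=x+(y_2,\,y_2-y_1)$ and $\bar x=\bar y=0$. The inclusion in (13) forces $k\ge0$, $k_2\ge k_1$ and $k_2^2=0$, so (13) holds. Yet $S(0,\varepsilon)\supset[0,\varepsilon]\times\{0\}$ for every $\varepsilon>0$. △

Finally, consider the minimization of a continuously differentiable function $f$ subject to (1). Passing to the limit in approximate optimality conditions, such as those of [8, Theorem 10], normally replaces regular normals by limiting ones. Along an open face, this loss does not occur.

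**Theorem 10.** *Let $\Gamma$ be prox-regular and $\nabla_xF(\bar x,\bar y)$ surjective. Suppose that $x_j\to\bar x$, $-F(x_j,\bar y)\in\Phi$, and*

$$\operatorname{dist}\big(-\nabla f(x_j,\bar y),\widehat N_{\operatorname{Gr}S}(x_j,\bar y)\big)\to0 .$$

*Then $0\in\nabla f(\bar x,\bar y)+\widehat N_{\operatorname{Gr}S}(\bar x,\bar y)$.*

*Proof.* The map $G(x,y):=(y,-F(x,y))$ has a surjective derivative near $(\bar x,\bar y)$. By [16, Exercise 6.7],

$$\widehat N_{\operatorname{Gr}S}(x,y)=\nabla G(x,y)^T\widehat N_{\operatorname{Gr}N_\Gamma}(G(x,y))$$

at nearby points of $\operatorname{Gr}S$. Choose $\xi_j\in\widehat N_{\operatorname{Gr}N_\Gamma}(G(x_j,\bar y))$ with $\nabla G(x_j,\bar y)^T\xi_j\to-\nabla f(\bar x,\bar y)$. Surjectivity makes $(\xi_j)$ bounded. By Theorem 5(iii), its cluster points lie in $\widehat N_{\operatorname{Gr}N_\Gamma}(\bar y,\bar v)$, and the assertion follows. □

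## 5 Conclusion

The authors of [8] asked how far their method reaches beyond fully amenable sets. Its transport step extends, for every prox-regular set, from rays to open faces of the normal cone. Exact scaling is then replaced by a sharp Hölder estimate. For pointed polyhedral normal cones, Theorem 6 shows that nothing more can be inferred about proto-differentiability, and Theorem 7 lists all families of proto-derivatives of convex sets.

Two questions are left open. We have not characterized the sets $Z_\Gamma(\bar y)$ for normal cones with infinitely many faces. We also do not know whether the linear dependence on $v$, proved in Theorem 8(ii), holds on almost every fibre in the sense of Theorem 8(i), with a smaller subspace in place of the critical cone.
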